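# The price of variable selection when training and test inputs differ

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the correct linear model is known, its excess extra-sample error is the trace $\kappa$ that appears in the criterion XAIC. We ask what it costs not to know which of $p$ variables belong in the model. For Gaussian regression with known variance, a full-rank training design and arbitrary test inputs, we study the smallest risk per nonzero coefficient that one estimator can guarantee in all models at once. This price equals the value $\rho$ of a semidefinite program, up to logarithmic factors and the square root of the largest variance inflation factor of the training design. A linear program attains it to that accuracy. For orthonormal training inputs and a test correlation matrix $Q$, the price is, up to logarithmic factors, the square root of the largest eigenvalue of the *entrywise square* of $Q$. In that setting we also determine, up to logarithmic factors, the best price within a class that contains AIC with any penalty and Bayesian model averaging with sign-symmetric priors: it is the square root of the largest eigenvalue of $Q$ itself. Consequently, there are shifts whose optimal price has order $\log p$ while all these methods pay at least order $p^{1/4}$.

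## 1 INTRODUCTION

In variable selection, each subset of $p$ input variables defines a linear model, and we want to predict nearly as well as if we had been told the right subset. Van Ommen (2014) pointed out that AIC assesses the models at the training inputs, although their predictions will be used elsewhere. He replaced its penalty $2k$ by $k+\kappa$, where $\kappa$ depends on the test inputs. The resulting criterion XAIC, and its version FAIC for a single test point, estimate the extra-sample error of a correct model without bias. This leaves two questions open. How well can any method predict when the subset is unknown? And can a suitable penalty get there?

In this paper, we answer both questions up to logarithmic factors, for Gaussian noise of known variance and arbitrary test inputs. Our answer to the first covers full-rank training designs, and its bounds match when the variance inflation factors are bounded. Our answer to the second concerns orthonormal training designs and standardised test inputs, and it is negative.

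Both answers depend on correlations between the test inputs. For orthonormal training inputs, $\kappa$ ignores these correlations. The reason they matter is that any method must leave out some variables with small nonzero coefficients, and at correlated test inputs the resulting errors can reinforce each other.

### 1.1 KNOWN CASES

For in-sample error, Foster and George (1994) showed that the price of not knowing the subset is a factor of order at most $\log p$, and that orthogonal designs attain this order (see also Donoho and Johnstone, 1994).

A single test point is at the other extreme. With orthonormal training inputs, prediction then means estimating a linear functional of a sparse vector. Cai and Low (2004) and Collier et al. (2017, 2018) studied the sum of the coefficients, and Xie and Huang (2025) obtained minimax rates for every functional. Collier and Dalalyan (2019) treat sums of vectors, which correspond to a particular block structure.

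For general test inputs, Alquier and Hebiri (2012) give risk bounds for transductive versions of the Lasso and the Dantzig selector. Juditsky and Nemirovski (2020, 2026) develop polyhedral estimates of linear images of a signal, including sparse signals. Our linear program belongs to this family of methods. We are not aware of earlier lower bounds that match such risk bounds over all subsets for every set of test inputs.

### 1.2 CONTENTS

Section 2 defines the price of variable selection and states our main results. Section 3 describes two methods that attain the upper bounds, and Section 4 determines what information criteria can achieve. Examples follow in Section 5, connections to other work in Section 6, and conclusions in Section 7. Proofs are in the supplementary material.

## 2 THE PRICE OF A PARAMETER

### 2.1 PRELIMINARIES

**Assumption 1.** We observe $Y=X\mu+Z$, where $Z\sim N(0,I_n)$ and the $n\times p$ design matrix $X$ has rank $p$ and columns of unit length.

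Scaling the columns does not change the subset models. The numbers $\sigma_i^2=((X^\top X)^{-1})_{ii}\ge1$ are the variance inflation factors, and we write $\nu=\max_i\sigma_i^2$.

The $n'$ test inputs enter through $Q=(n/n')X'^\top X'$, or through its expectation if only their distribution is known. We allow any known positive semidefinite $Q\ne0$. With $\|u\|_Q^2=u^\top Qu$, the risk of an estimator is
$$R(\hat\mu,\mu)=\mathrm E\|\hat\mu-\mu\|_Q^2 .$$
Up to an additive constant, this is van Ommen's rescaled extra-sample error. Estimators may be randomised. Our lower bounds on the optimal price also cover focused methods, because projecting predictions onto the linear functions can only reduce their risk.

For a subspace $V\subseteq\mathbf R^p$, let $\Sigma_V$ be the covariance matrix of least squares restricted to $V$. Its standard errors are $s_i(V)=\sqrt{(\Sigma_V)_{ii}}$, and its risk for $\mu\in V$ is $\kappa_V=\operatorname{tr}Q\Sigma_V$. For a subset model $S$, XAIC minimises $\mathrm{RSS}_S+|S|+\kappa_S$.

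Fix weights $w_i\ge1$, and let $S(\mu)$ be the support of $\mu$. The *price* of variable selection is
$$P=\inf_{\hat\mu}\ \sup_{\mu\in\mathbf R^p}\ \frac{R(\hat\mu,\mu)}{1+\sum_{i\in S(\mu)}w_i}.\tag{1}$$
Unit weights give the price per parameter. If $X^\top X=I$, then $\kappa_S=\sum_{i\in S}Q_{ii}$. Weights proportional to $Q_{ii}$ then make $P$, up to scaling, the extra-sample version of Foster and George's risk inflation.

Throughout, $W=\sum_iw_i\sigma_i$ and $L=\log(eW)$. With unit weights and bounded $\nu$, $L$ has order $\log(ep)$. The letters $c,C$ and the symbol $\lesssim$ involve only absolute constants. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for entrywise absolute values.

### 2.2 MAIN RESULTS

Define
$$\rho=\max_{B\succeq0,\ B\ne0}\ \frac{\operatorname{tr}QB}{\sum_iw_i\|XBe_i\|}.\tag{2}$$
This is the value of a semidefinite program. With unit weights and $X'=X$, it equals 1 for every design.

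**Theorem 1.** *Under Assumption 1, for all $Q$ and $w$,*
$$c\,\rho\,L^{-3/2}\ \le\ P\ \le\ 64\sqrt\nu\,\rho\,L .$$

Bounded $\nu$ is much weaker than a bounded condition number. For example, if all training correlations equal $1/2$, then $\nu<2$ while $X^\top X$ has condition number $p+1$. Section 5 shows that the factor $\sqrt\nu$ cannot be removed, and Theorem 5 gives a two-sided result in which it does not appear.

The quantity $\rho$ can be expressed in terms of $\kappa$, provided that we look at all linear submodels rather than only subsets.

**Proposition 2.** *Under Assumption 1, let*
$$\beta=\sup_{V\ne\{0\}}\frac{\kappa_V}{\sum_iw_is_i(V)},$$
*where $V$ ranges over all subspaces. Then $\beta\le\rho\le2\beta\sqrt L$.*

The lower bound in Theorem 1 rests on this expression. We show that every linear model $V$ can be imitated by a random subset model, which includes variable $i$ with probability about $Ls_i(V)$. The imitation is hard enough to force a risk of order $\kappa_V$, although it may use very few variables.

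### 2.3 $\rho$ FOR ORTHONORMAL TRAINING INPUTS

If $X^\top X=I$, no semidefinite program is needed. Let
$$d=\max_{\emptyset\ne T\subseteq\{1,\dots,p\}}\ \min_{i\in T}\ \frac1{w_i}\Big(\sum_{j\in T}Q_{ij}^2\Big)^{1/2}.$$
This is a weighted graph degeneracy (Matula and Beck, 1983). It is found by repeatedly deleting the minimising variable and recording the largest minimum. Our sharpest results use the following normalisation.

**Assumption 2.** $X^\top X=I$, and $Q_{ii}=w_i=1$ for all $i$.

Then $Q$ is a correlation matrix, $\kappa_S=|S|$ and $L=\log(ep)$. Write $Q\circ Q$ for the entrywise square of $Q$.

**Proposition 3.** *Under Assumption 1, if $X^\top X=I$, then $d\le\rho\le2d$. If Assumption 2 holds as well, then $d^2\le\lambda_{\max}(Q\circ Q)\le2Ld^2$.*

**Theorem 4.** *Under Assumptions 1 and 2,*
$$c\big(\rho/\sqrt L+L\big)\ \le\ P\ \le\ C\big(\rho\sqrt L+L\log(eL)\big).$$
*The upper bound is attained by least squares in a selected subset.*

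So once $\rho$ exceeds $\sqrt L\log(eL)$, it determines the price within a factor of order $\sqrt{\log p}$ in either direction. If $\rho$ is bounded, Theorems 1 and 4 show that the price has order $\log p$, as it does without any shift.

## 3 METHODS FOR EXTRA-SAMPLE PREDICTION

### 3.1 A LINEAR PROGRAM

By duality (see the proof of Theorem 5), there are vectors $a_1,\dots,a_p\in\mathbf R^n$ with
$$\|a_i\|\le\rho w_i,\qquad \|u\|_Q^2\le\sum_iu_i\,a_i^\top Xu\quad\text{for all }u.\tag{3}$$
They depend only on the inputs and the weights. Define the norm
$$\|u\|_*=\max_i\ \max\Big\{\frac{|u_i|}{\sigma_i},\ \frac{|a_i^\top Xu|}{\rho w_i}\Big\}.$$
Let $\tilde\mu$ be least squares in the full model, let $\tau=2\sqrt L$, and put $\bar\mu_i=\operatorname{sign}(\tilde\mu_i)(|\tilde\mu_i|-\tau\sigma_i)_+$. Our estimator makes the smallest correction to $\bar\mu$ that agrees with the full model in this norm:
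$$\hat\mu\in\arg\min\Big\{\sum_iw_i|m_i-\bar\mu_i|\ :\ \|m-\tilde\mu\|_*\le\tau\Big\}.\tag{4}$$
This is a Dantzig-type estimator (Candès and Tao, 2007) with its constraints chosen by (3).

**Theorem 5.** *Under Assumption 1, the estimator (4) satisfies, for all $\mu$,*
$$R(\hat\mu,\mu)\le64\rho L\Big(1+\sum_iw_i\min\{|\mu_i|,\sigma_i\}\Big).$$
*No estimator satisfies this inequality with $64\rho L$ replaced by a number below $\rho/(8\sqrt L)$.*

This covers approximately sparse coefficients, and it is optimal up to a factor of order $L^{3/2}$ for every full-rank design.

### 3.2 A SELECTION RULE

Under Assumption 2, the statistic $t=X^\top Y$ equals $\mu+\xi$ with $\xi\sim N(0,I_p)$. Least squares in model $S$ gives $t1_S$, the vector that keeps the entries of $t$ in $S$ and is zero elsewhere.

The rule behind Theorem 4 selects the smallest model whose omitted statistics look like noise, a principle also used by Davies and Kovac (2001). It groups the omitted $t_j$ by magnitude and checks, within each group, that their signs do not line up with the test correlations. The precise checks are given in (7). This rule searches over subsets, and we make no claim about its running time.

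## 4 INFORMATION CRITERIA VS THE OPTIMUM ($\lambda$ VS $\rho$)

Under Assumption 2, $\mathrm{RSS}_S$ equals the full model's residual sum of squares plus $\sum_{i\notin S}t_i^2$. The likelihoods of the models thus contain no information about the signs of the $t_i$. Call an estimator *sign-blind* if
$$\hat\mu_i=\operatorname{sign}(t_i)\,h_i(|t|,U),$$
where $U$ is independent of $t$ and its distribution does not depend on $\mu$. The functions $h_i$ may depend on the test inputs in any way.

This class contains every rule that selects or weights the subset models on the basis of their maximised likelihoods. Examples are AIC, BIC and XAIC, their versions with any other penalty, and Akaike weights. It also contains the Lasso. Bayesian model averaging is sign-blind for any prior over the models, if the priors within the models are invariant under changing the sign of any one coefficient. The class does not in general contain cross-validation, or FAIC applied separately to several test points.

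Let $P_{\rm sb}$ be the price (1) with the infimum restricted to sign-blind estimators, and let $\lambda=\lambda_{\max}(Q)$.

**Theorem 6.** *Under Assumptions 1 and 2,*
$$\frac{\sqrt\lambda}{32L}\ \le\ P_{\rm sb}\ \le\ C\sqrt\lambda\,L^{5/2}.$$
*If $Q$ has a leading eigenvector in $\{-1,1\}^p$, then $P_{\rm sb}\ge\sqrt\lambda/32$. The upper bound is attained by a randomised selection rule that uses only the models' likelihoods and $Q$.*

Up to logarithmic factors, the two prices are therefore $\sqrt{\lambda_{\max}(Q)}$ and $\sqrt{\lambda_{\max}(Q\circ Q)}$. Many weak correlations can make the first large while leaving the second bounded. Our proof of the upper bound on $P_{\rm sb}$ uses the minimax theorem, and does not produce an explicit penalty.

## 5 EXAMPLES

The first three examples are under Assumption 2.

**Weak common correlation.** Let all off-diagonal entries of $Q$ equal $p^{-1/2}$. Then $d^2\le2$ and $\lambda\ge\sqrt p$, with a constant leading eigenvector. Hence
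$$P\asymp\log(ep),\qquad P_{\rm sb}\ge p^{1/4}/32 .$$
For the estimator (4), this shift costs at most a constant factor. For every sign-blind method, it costs a power of $p$.

**One test point.** If $Q=vv^\top$ with $v\in\{-1,1\}^p$, then $d=\sqrt p$ and $P\asymp\sqrt{p\log(ep)}$. So the term $\rho\sqrt L$ in Theorem 4 is attained. This agrees with the adaptive rates of Collier et al. (2018); we include a short direct proof.

**Few test points.** With $n'$ test points, $Q$ has rank at most $n'$. Then $p^2/n'\le\sum_{i,j}Q_{ij}^2\le2d^2p$, and so $P\ge c\sqrt{p/(n'L)}$. This holds however the test points were generated.

**Collinear training inputs.** Take $p=2$, unit weights, training correlation $\theta\in(0,1)$ and $\|u\|_Q^2=(u_1-u_2)^2$. The full model has minimax risk $\kappa=2/(1-\theta)\ge\nu$, so $P\ge\kappa/3$. There is a vector $a$ with $a^\top X=(1,-1)$ and $\|a\|^2=\kappa$. The pair $a,-a$ satisfies the second inequality in (3), which implies $\rho\le\sqrt\kappa$. Thus $P\ge\sqrt\nu\rho/3$.

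## 6 DISCUSSION

### 6.1 RELATION TO BAYESIAN MODEL AVERAGING

Van Ommen observed that the posterior mean makes no use of $\kappa$. One might try to change this by letting the prior over the models depend on the test inputs. Theorem 6 shows that this is not enough if the priors within the models are sign-symmetric. In our lower bounds, the signs of the coefficients are dependent, in a way determined by $Q$. Lower bounds based on an invariance of the method are also known for rotation-invariant learning (Warmuth et al., 2024).

### 6.2 RELATION TO COVARIATE SHIFT

For ellipsoidal parameter sets, minimax risk under covariate shift is studied by Lei et al. (2021) and Pathak et al. (2024). Pathak and Ma (2024) show that the Lasso can be suboptimal for isotropic test inputs when the training design is ill-conditioned. The gap in Section 5 arises with a perfectly conditioned training design.

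A common way to handle a shift is to bound the test error by $\lambda$ times the in-sample error. This gives $P\lesssim\lambda L$ under Assumption 2, which overstates the price by a factor of order $\sqrt p$ in our first example.

## 7 CONCLUSIONS AND FUTURE WORK

For Gaussian regression with known variance and bounded variance inflation factors, we have determined the price of variable selection under every covariate shift, up to logarithmic factors. For orthonormal training inputs, we have shown that no choice of penalty attains it in general.

Several questions remain. Our logarithmic factors do not match. Because (1) concerns all model sizes together, it does not give the minimax risk at one fixed size. We have also left open the price (1) for strongly collinear designs, and the case $p>n$.

## SUPPLEMENTARY MATERIAL

We use three elementary facts.

- If $v_1,\dots,v_k$ span $V$ and the $Xv_j$ are orthonormal, then $\Sigma_V=\sum_jv_jv_j^\top$. Hence $s_i(V)\le\sigma_i$. Since the columns of $X$ have unit length, also $\sum_is_i(V)\ge\|v_1\|_1\ge\|Xv_1\|=1$.
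- If $g\sim N(0,\Sigma_V)$, then its posterior given $Xg+Z$ is Gaussian with covariance $\Sigma_V/2$.
- The minimax risk over the model containing only variable $i$ is $Q_{ii}$. So an estimator whose ratio in (1) is at most $r$ for all $\mu$ must have
$$Q_{ii}\le2rw_i.\tag{5}$$

**Proof of Proposition 2.** For $B=\Sigma_V$ we have $\|XBe_i\|=s_i(V)$, which gives $\beta\le\rho$.

Conversely, write any nonzero $B\succeq0$ as $\sum_jc_jv_jv_j^\top$ with the $Xv_j$ orthonormal, and rescale so that $c_1=\max_jc_j=1$. Let $V_x=\operatorname{span}\{v_j:c_j>x\}$. Then
$$B=\int_0^1\Sigma_{V_x}\,dx,\qquad \|XBe_i\|^2=\sum_jc_j^2v_{ji}^2=\int_0^12x\,s_i(V_x)^2\,dx .$$
Splitting the integral at $1/W$ and using Cauchy–Schwarz,
$$\int_0^1s_i(V_x)\,dx\le\sigma_i/W+\sqrt{L/2}\,\|XBe_i\|.$$
The denominator $D$ in (2) satisfies $D\ge\|v_1\|_1\ge1$. Therefore
$$\operatorname{tr}QB=\int_0^1\kappa_{V_x}\,dx\le\beta\big(1+\sqrt{L/2}\,D\big)\le2\beta\sqrt L\,D.\qquad\square$$

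**Proof of Theorem 5.** Consider the bilinear function $\operatorname{tr}QB-\sum_ia_i^\top XBe_i$ on the compact convex sets $\{B\succeq0,\operatorname{tr}B=1\}$ and $\{\|a_i\|\le\rho w_i\ \forall i\}$. For each $B$, its minimum over the $a_i$ is nonpositive by (2). By the minimax theorem, one choice of the $a_i$ works for all $B$. Taking $B$ proportional to $uu^\top$ gives (3). In particular,
$$\|u\|_Q^2\le\rho\|u\|_*\sum_iw_i|u_i|.\tag{6}$$

Let $m$ be any feasible point of (4). Since $|m_i-\tilde\mu_i|\le\tau\sigma_i$, soft thresholding gives $|m_i-\bar\mu_i|\le\min\{|m_i|,2\tau\sigma_i\}$. By optimality, $\sum_iw_i|\hat\mu_i-m_i|\le2\sum_iw_i|m_i-\bar\mu_i|$. Also $\|\hat\mu-m\|_*\le2\tau$. So (6) yields
$$\|\hat\mu-m\|_Q^2\le4\tau\rho\sum_iw_i\min\{|m_i|,2\tau\sigma_i\}.$$

Put $\eta=\tilde\mu-\mu$ and $\Delta=(\|\eta\|_*-\tau)_+$. The point $m=\mu+\Delta\eta/\|\eta\|_*$ is feasible. It satisfies $|m_i-\mu_i|\le\Delta\sigma_i$, and (6) gives $\|m-\mu\|_Q^2\le\rho W\Delta^2$. Hence
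$$\|\hat\mu-\mu\|_Q^2\le16\tau^2\rho\sum_iw_i\min\{|\mu_i|,\sigma_i\}+8\tau\rho W\Delta+2\rho W\Delta^2 .$$
Now $\|\eta\|_*$ is the largest absolute value of $2p$ centred Gaussians with variances at most 1. As $p\le W$,
$$\Pr(\Delta>x)\le4pe^{-(\tau+x)^2/2}\le e^{-\tau x}/W .$$
The last two terms of the loss bound thus have total expectation at most $9\rho$. This proves the inequality.

Suppose that some estimator satisfies it with constant $r$. Averaging over $\mu\sim N(0,\Sigma_V)$ gives
$$\kappa_V/2\le r\Big(1+\sum_iw_is_i(V)\Big)\le2r\sum_iw_is_i(V).$$
So $r\ge\beta/4\ge\rho/(8\sqrt L)$. $\square$

**Proof of Theorem 1.** The upper bound follows from Theorem 5.

For the lower bound, let $\hat\mu$ have ratio at most $r$ in (1). Fix $V$ with $\kappa_V>0$, and write $s_i=s_i(V)$. By Proposition 2, it suffices to show that $\kappa_V\lesssim rL\sum_iw_is_i$. We use a Fourier form of moment matching, a technique we take from Lepski et al. (1999).

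*A kernel.* Fix a real, even Schwartz function $\phi_1$ whose Fourier transform equals 1 on $[-1,1]$. Let $f_1(x)=\frac32(1+|x|)^{-4}$, a density with mean 0 and variance 1. There is an absolute constant $K\ge1$ such that
$$|\phi_1(x+y)-\phi_1(x)|\le K|y|f_1(x)\qquad\text{for }|y|\le1 .$$
Put $\Omega=C_0\sqrt L$ with $C_0\ge1$, and set $\phi(x)=\Omega\phi_1(\Omega x)$ and $f(x)=\Omega f_1(\Omega x)$.

Let $\gamma$ be the standard normal density. The Fourier transform of $\gamma-\gamma*\phi$ is $e^{-\omega^2/2}(1-\hat\phi_1(\omega/\Omega))$, which vanishes on $[-\Omega,\Omega]$. The $L^1$ norm of a function is at most a constant times the sum of the $L^2$ norms of its transform and of that transform's derivative. Hence
$$\epsilon:=\|\gamma-\gamma*\phi\|_{L^1}\lesssim e^{-\Omega^2/4}.$$
Choose the absolute constant $C_0$ so that $p\epsilon+2pe^{-\Omega^2/2}\le1/24$.

*Two priors.* Draw $g\sim N(0,\Sigma_V)$. The event $\mathcal E=\{|g_i|\le\Omega s_i\ \forall i\}$ fails with probability at most $2pe^{-\Omega^2/2}$. Set $\pi_i=\min\{1,K\Omega^2s_i\}$, so that $\sum_iw_i\pi_i\ge1$.

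Given $g$, we define vectors $\mu'$ and $\mu$, each with independent entries; $\mu$ is needed only on $\mathcal E$. If $\pi_i=1$, put $\mu_i'=\mu_i=g_i$. Otherwise give them the laws
$$N_i'=(1-\pi_i)\delta_{g_i}+\pi_if(x-g_i)\,dx,$$
$$N_i=(1-\pi_i)\delta_0+\big[\pi_if(x-g_i)+(1-\pi_i)\big(\phi(x-g_i)-\phi(x)\big)\big]dx .$$
On $\mathcal E$ we have $K\Omega|g_i|\le\pi_i<1$ for these $i$, so $|\phi(x-g_i)-\phi(x)|\le\pi_if(x-g_i)$. The bracket therefore lies between $0$ and $2\pi_if(x-g_i)$, and its integral is $\pi_i$. Thus $N_i$ is a probability distribution. Its mean is $g_i$, and its variance is at most $g_i^2+2\pi_i/\Omega^2\le3\pi_i$.

*The data hardly distinguish the priors.* We have
$$N_i'-N_i=(1-\pi_i)(\delta_{g_i}-\delta_0)*(\delta_0-\phi).$$
So $N_i'*\gamma$ and $N_i*\gamma$ are within total variation distance $\epsilon$. The component of $Z$ along the $i$th column of $X$ is standard normal and independent of the orthogonal component. Replacing one coefficient at a time therefore shows that, given $g\in\mathcal E$, the laws of $X\mu+Z$ and $X\mu'+Z$ are within total variation distance $p\epsilon$.

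*Comparing the errors.* Let the data be $X\mu+Z$. Given $g\in\mathcal E$, the coefficient $\mu_i$ is nonzero with probability at most $\pi_i$. By conditional independence and (5),
$$\mathrm E\big[\|\hat\mu-g\|_Q^2\mid g\big]\le2r\Big(1+\sum_iw_i\pi_i\Big)+6\sum_iQ_{ii}\pi_i\le16r\sum_iw_i\pi_i=:\Gamma .$$
By Markov's inequality and the total variation bound, for data $X\mu'+Z$ we get
$$\Pr\big(\|\hat\mu-g\|_Q^2\ge\kappa_V/4\big)\le4\Gamma/\kappa_V+1/24 .$$

On the other hand, $\mu'-g$ is independent of $g$. Even if it is revealed, the posterior of $g$ is Gaussian with covariance $\Sigma_V/2$. Anderson's inequality says that a centred Gaussian gives a symmetric convex set at least as much probability as any translate of it. So the probability above is at least $\Pr(\|G\|_Q^2\ge\kappa_V/4)$, where $G\sim N(0,\Sigma_V/2)$. This is at least $1/12$ by the Paley–Zygmund inequality, since $\mathrm E\|G\|_Q^2=\kappa_V/2$ and $\mathrm E\|G\|_Q^4\le3(\kappa_V/2)^2$. We conclude that
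$$\kappa_V\le96\Gamma\lesssim rL\sum_iw_is_i.\qquad\square$$

**Lemma 7.** *For every $p\times p$ matrix $M\succeq0$, some nonzero $v\in\{-1,0,1\}^p$ satisfies $v^\top Mv\ge\lambda_{\max}(M)\|v\|^2/\log(ep)$.*

**Proof.** Let $x$ be a leading unit eigenvector, ordered so that $|x_1|\ge\dots\ge|x_p|$, and put $x_{p+1}=0$. Let $v^k$ consist of the signs of its first $k$ entries, followed by zeros. Then $x=\sum_k(|x_k|-|x_{k+1}|)v^k$. With $\alpha=\max_k\|v^k\|_M^2/k$, the triangle inequality and summation by parts give
$$\|x\|_M\le\sqrt\alpha\sum_k|x_k|\big(\sqrt k-\sqrt{k-1}\big)\le\Big(\alpha\sum_k1/k\Big)^{1/2}.\qquad\square$$

**Proof of Proposition 3.** Let $T$ attain $d$, and let $B$ equal $Q$ on $T\times T$ and zero elsewhere. Then
$$\operatorname{tr}QB=\sum_{i\in T}\|Be_i\|^2\ge d\sum_iw_i\|Be_i\|,$$
so $\rho\ge d$.

By successive deletion, we can order the variables so that $\sum_{j\ge i}Q_{ij}^2\le d^2w_i^2$ for all $i$. For every $B\succeq0$,
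$$\operatorname{tr}QB\le2\sum_i\sum_{j\ge i}|Q_{ij}B_{ij}|\le2d\sum_iw_i\|Be_i\|,$$
so $\rho\le2d$.

Under Assumption 2, this order also gives $\sum_{i,j\in T}Q_{ij}^2\le2d^2|T|$ for every $T$. The matrix $Q\circ Q$ is positive semidefinite with nonnegative entries, so Lemma 7 gives $\lambda_{\max}(Q\circ Q)\le2Ld^2$. Testing it on the indicator of the maximising $T$ gives $\lambda_{\max}(Q\circ Q)\ge d^2$. $\square$

**Proof of Theorem 4.** *The lower bound $c\rho/\sqrt L$.* Let $\hat\mu$ have ratio at most $r$, so that $r\ge1/2$ by (5). Draw $g\sim N(0,\Sigma_V)$; here $\Sigma_V$ is the orthogonal projection onto $V$. Given $g$, generate the $\mu_i$ independently. If $|g_i|>1$, put $\mu_i=g_i$. Otherwise put $\mu_i=\operatorname{sign}(g_i)$ with probability $|g_i|$, and $\mu_i=0$ with the remaining probability. Both $\mathrm E|S(\mu)|$ and $\mathrm E\|\mu-g\|_Q^2$ are at most $\sum_is_i(V)$.

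The density of $t_i$ is absolutely continuous in $g_i$. Its Fisher information is 1 for $|g_i|>1$, and at most $(e-1)/\max\{|g_i|,1-|g_i|\}\le4$ for $0<|g_i|<1$. The van Trees inequality (Gill and Levit, 1995) states that a standard normal parameter, observed with Fisher information at most $J$, cannot be estimated with mean squared error below $1/(1+J)$.

For any vector $b$, apply this to the component of $g$ along $\Sigma_Vb$, conditionally on the other components. It gives $\mathrm E(b^\top(\hat\mu-g))^2\ge b^\top\Sigma_Vb/5$. Summing over the columns $b$ of $Q^{1/2}$,
$$\kappa_V/5\le\mathrm E\|\hat\mu-g\|_Q^2\le2r\Big(1+\sum_is_i(V)\Big)+2\sum_is_i(V)\le8r\sum_is_i(V).$$
Thus $P\ge\beta/40\ge\rho/(80\sqrt L)$.

*The lower bound $cL$.* Let $D$ be diagonal with independent uniform signs, so that $\mathrm E_DDQD=I$. Given $\hat\mu$, define $\check\mu(t)=\mathrm E_D\,DQ\hat\mu(Dt)$. For every unit vector $b$, Cauchy–Schwarz gives
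$$b^\top(\check\mu-\mu)=\mathrm E_D(Db)^\top Q(\hat\mu(Dt)-D\mu)\le\big(\mathrm E_D\|\hat\mu(Dt)-D\mu\|_Q^2\big)^{1/2}.$$
So the price for $Q$ is at least the price for $I$. The latter is at least $cL$ (Foster and George, 1994).

*The upper bound.* Order the variables as in the proof of Proposition 3, and let $A_i=(0,\dots,0,\frac12,Q_{i,i+1},\dots,Q_{ip})^\top$. Then $\|A_i\|\le\rho$, $\|A_i\|_\infty\le1$ and $\|u\|_Q^2=2\sum_iu_iA_i^\top u$.

Let $l_*$ be the least integer with $4^{l_*}\ge20L$. Define $\psi_0(x)=x1\{|x|\le1\}$ and $\psi_l(x)=x1\{2^{l-1}<|x|\le2^l\}$ for $1\le l\le l_*$, acting entrywise on vectors. Put
$$v_l=4^le^{-4^l/16},\qquad b_l=2\rho\sqrt{10Lv_l}+160L2^{-l}.$$
Select a smallest $\hat S$ such that
$$\|t1_{\hat S^c}\|_\infty\le2^{l_*},\qquad|A_i^\top\psi_l(t1_{\hat S^c})|\le b_l\quad\text{for all }i\text{ and }0\le l\le l_*,\tag{7}$$
and set $\hat\mu=t1_{\hat S}$. The full model always satisfies (7).

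We first check that $S=S(\mu)$ satisfies (7) with high probability. The variable $\psi_l(\xi_j)$ is symmetric, is bounded by $2^l$, and is nonzero with probability at most $2e^{-4^l/8}$. Using $\cosh x\le1+\frac12x^2\cosh x$, we get $\mathrm Ee^{\theta\psi_l(\xi_j)}\le e^{\theta^2v_l}$ for $|\theta|\le2^l/16$. Chernoff's bound then gives
$$\Pr\big(|A_i^\top\psi_l(\xi1_{S^c})|>b_l\big)\le2e^{-10L}.$$
By a union bound, $S$ fails (7) with probability $O(p^{-8})$. The loss is always at most $p^2(2^{l_*}+\|\xi\|_\infty)^2$. By Cauchy–Schwarz, the failure event contributes $O(1)$ to the risk.

If $S$ satisfies (7), then $|\hat S|\le|S|$. The vector $u=t1_{\hat S}-t1_S$ has at most $2|S|$ nonzero entries, and $u=\sum_l\psi_l(u)$. Because $\psi_l$ is odd,
$$\psi_l(u)=\psi_l(t1_{S^c})-\psi_l(t1_{\hat S^c}).$$
If $\psi_l(u)$ has $k_l$ nonzero entries, it follows that $\|\psi_l(u)\|_Q^2\le4\cdot2^lb_lk_l$. The triangle and Cauchy–Schwarz inequalities, with $\sum_lk_l\le2|S|$, give
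$$\|u\|_Q^2\le8|S|\sum_{l=0}^{l_*}2^lb_l\lesssim|S|\big(\rho\sqrt L+L\log(eL)\big).$$
Finally, $\hat\mu-\mu=u+\xi1_S$ and $\mathrm E\|\xi1_S\|_Q^2=|S|$. $\square$

**Proof of Theorem 6.** *The lower bound.* Take $v\in\{-1,0,1\}^p$ with $k\ge1$ nonzero entries. Let $\mu_i=v_iI_i$, where the $I_i$ are independent Bernoulli variables with mean $\pi=1/(2\sqrt\lambda)\le1/2$. Let $\bar R$ be the average risk of a sign-blind estimator.

Given $|t|$, $U$ and $\mu$, the signs of the $t_i$ are independent, and they are uniform where $\mu_i=0$. Since $Q_{ii}=1$, the conditional variances give
$$\bar R\ge\sum_i\mathrm E\big[h_i^21\{\mu_i=0\}\big].$$
If $v_i=0$, then $\mathrm E\hat\mu_i=0$. Otherwise, a change of measure in $t_i$ gives
$$\mathrm E\hat\mu_i=\pi v_i\,\mathrm E\big[h_ie^{-1/2}\sinh|t_i|\ \big|\ \mu_i=0\big].$$
As $\mathrm E\,e^{-1}\sinh^2\xi_i=\sinh1<2$, Cauchy–Schwarz yields $(\mathrm E\hat\mu_i)^2\le4\pi^2\mathrm E[h_i^21\{\mu_i=0\}]$. Hence $\|\mathrm E\hat\mu\|_Q\le2\pi\sqrt{\lambda\bar R}=\sqrt{\bar R}$. Jensen's inequality also gives $\|\mathrm E\hat\mu-\pi v\|_Q\le\sqrt{\bar R}$. Together these show $\bar R\ge v^\top Qv/(16\lambda)$, and so
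$$P_{\rm sb}\ge\frac{v^\top Qv}{16\lambda(1+\pi k)}\ge\frac{v^\top Qv}{\lambda k}\cdot\frac{\min\{k,2\sqrt\lambda\}}{32}.$$

For a leading eigenvector in $\{-1,1\}^p$, this is at least $\sqrt\lambda/32$, because $k=p\ge\lambda$. In general, Lemma 7 provides $v$ with $\lambda k/L\le v^\top Qv\le k^2$. With $x=\sqrt\lambda/L$, we obtain $P_{\rm sb}\ge\min\{x^2,2x\}/32$. This proves the claim if $x\ge1$. If $x<1$, it follows from $P_{\rm sb}\ge1/2$.

*The upper bound: a finite class of rules.* Put
$$y_i=1\{|t_i|>1\}-\Pr(|\xi_i|>1),\qquad m_i=\mathrm E[y_i\mid\mu].$$
The function $m_i$ is even and increasing in $|\mu_i|$, with positive second derivative at 0. Hence $c\min\{\mu_i^2,1\}\le m_i\le1\{\mu_i\ne0\}$.

Consider rules that form a set $T$, deciding whether $i\in T$ from $y_1,\dots,y_{i-1}$, and then select $T\cup\{i:|t_i|>\tau\}$ with $\tau=2\sqrt L$. There are finitely many such rules, and all their mixtures are sign-blind. By the minimax theorem, it suffices to find, for every finitely supported prior, one such rule with average risk $O(\sqrt\lambda L^{5/2}(1+\mathrm E|S|))$, where $S=S(\mu)$.

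Given the prior, let $q_i=\mathrm E[m_i\mid y_1,\dots,y_{i-1}]$ and $T=\{i:q_i>\lambda^{-1/2}\}$. Then $\mathrm E|T|\le\sqrt\lambda\,\mathrm E|S|$.

Let $b_i=\mathrm E[t_i1\{|t_i|>\tau\}\mid\mu]-\mu_i$. Then $|b_i|\le\min\{|\mu_i|,\tau\}$, so $b_i^2\le KLm_i$ for an absolute constant $K$. Put $u=b1_{T^c}$. Given $\mu$, the entries of $\hat\mu-\mu-u$ are martingale differences, and are therefore uncorrelated. Their second moments sum to $O(\mathrm E|T|+L\,\mathrm E|S|+1)$. It remains to bound $\mathrm E\|u\|_Q^2$.

*A uniform bound on the forecast errors.* Let
$$\zeta=(m-q)1_{T^c}=(y-q)1_{T^c}-(y-m)1_{T^c}.$$
The first vector on the right consists of martingale differences for the filtration of the $y_i$. The second does too, once $\mu$ is added to that filtration. Each increment has conditional range at most 1. Hoeffding's lemma and Cauchy–Schwarz give $\mathrm Ee^{z^\top\zeta}\le e^{\|z\|^2/2}$ for all $z$.

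For such $\zeta$ and any bounded set $H\ni0$, Talagrand's comparison inequality (Vershynin, 2018, Sections 8.5–8.6) states that, with probability at least $1-2e^{-x^2}$,
$$\sup_{z\in H}z^\top\zeta\lesssim\mathrm E\sup_{z\in H}z^\top G+x\sup_{z\in H}\|z\|,\qquad G\sim N(0,I_p).$$
Apply it to $H_j=\{(|Qv|-1)_+/j:\|v\|_1\le j\}$ for $j=1,\dots,p$. Since $\|Qe_i\|^2\le\lambda$, these sets have radius at most $\sqrt\lambda$. The map $x\mapsto(|x|-1)_+$ is 1-Lipschitz, so the Sudakov–Fernique inequality bounds their Gaussian widths by $\mathrm E\|QG\|_\infty\lesssim\sqrt{\lambda L}$. Thus $N=\max_j\sup_{z\in H_j}z^\top\zeta\ge0$ satisfies
$$\Pr\big(N>C\sqrt\lambda(\sqrt L+x)\big)\le2pe^{-x^2}.$$
Using $|S|\le p$ and integrating this tail from $x=2\sqrt L$, we get
$$\mathrm E[|S|N]\lesssim\sqrt{\lambda L}\,(1+\mathrm E|S|).\tag{8}$$

*The bias.* For $a>0$, let $v$ keep the entries of $u$ with $a<|u_i|\le2a$, and suppose there are $k\ge1$ of them. Then $a^2\le KL$, and $|v_i|\le KLm_i/a$. Put $\theta=2KL\sqrt\lambda/a$ and $z=(|Qv|/\theta-1)_+$. Since $v$ is supported in $T^c$, where $q_i\le\lambda^{-1/2}$,
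$$\|v\|_Q^2\le\theta\|v\|_1+\theta\sum_i|v_i|z_i\le\theta\|v\|_1+\frac{\theta KL}a\Big(\frac{\|z\|_1}{\sqrt\lambda}+z^\top\zeta\Big).$$
We have $\|z\|_1\le\|Qv\|^2/\theta^2\le\lambda\|v\|_Q^2/\theta^2$. So the term containing $\|z\|_1$ is at most $\|v\|_Q^2/2$.

Next, $\|v/\theta\|_1\le k\le p$. If $\|v/\theta\|_1<1$, then $z=0$. Otherwise $z/j\in H_j$ for $j=\lceil\|v/\theta\|_1\rceil$. In both cases $z^\top\zeta\le2N\|v\|_1/\theta$. With $\|v\|_1\le2ak$, we conclude that
$$\|v\|_Q^2\le8KLk(\sqrt\lambda+N).$$

Apply this with $a=2^l\lambda^{-1/2}$ for $l\ge0$. Only $O(L)$ of these ranges are nonempty. The remaining entries have $|u_i|\le\lambda^{-1/2}$, and form a vector of squared $Q$-norm at most $|S|$. By Cauchy–Schwarz,
$$\|u\|_Q^2\lesssim L^2|S|(\sqrt\lambda+N).$$
Together with (8), this gives the required bound. $\square$

**Proof for one test point (Section 5).** The upper bound follows from Theorem 4. For the lower bound, we use the argument of Brown and Low (1996). After changing signs, we may take $v=(1,\dots,1)^\top$, and we may assume that $p$ is large.

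Suppose $\hat\mu$ has ratio at most $r\le p^{3/4}$; for larger $r$ there is nothing to prove. Let the $\mu_i$ be independent Bernoulli variables with mean $\pi$, where $p\pi^2=(\log p)/16$. Under $\mu=0$, the likelihood ratio of this mixture has second moment $(1+(e-1)\pi^2)^p\le p^{1/8}$, while $\mathrm E(v^\top\hat\mu)^2\le r$. By Cauchy–Schwarz, under the mixture,
$$\mathrm E\,v^\top\hat\mu\le p^{1/16}\sqrt r\le p^{7/16}\le p\pi/2 .$$
Since $\mathrm E\,v^\top\mu=p\pi$, the average risk is at least $(p\pi/2)^2$. It is also at most $r(1+p\pi)$, so $r\ge c\sqrt{p\log p}$. $\square$
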